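# Feature Dimension Bounds for Control-Affine Kernels with Saturated Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven controllers often rely on finite feature representations that are affine in the control input. Kazemian, Sattar and Dean proposed random Fourier bases of this kind for the affine dot product (ADP) and affine dense (AD) kernels. We ask how few features any affine basis can use to reach normalized uniform error $\epsilon$. We consider Gaussian state kernels, $m\ge2$ inputs in an $\ell_p$ ball with $2\le p\le\infty$, and state cubes in $\mathbb R^n$ large enough to hold $\epsilon^{-3}$ well-separated points. In this setting we determine the optimal dimension up to a factor $C^n\log(1/\epsilon)$.

For fixed $n$ and sufficiently many inputs, it is $\Theta(m\epsilon^{-2})$ when $p\le4$ and $\Theta(m\epsilon^{-p/(p-2)})$ when $p\ge4$. In particular, inputs confined to a box need only $\Theta(m/\epsilon)$ features, whereas both Fourier bases need $\Omega(m/\epsilon^2)$. We also show that this gain is limited to low state dimension. With many inputs in a box, the exponent of $1/\epsilon$ tends to one when $n\ll\log(1/\epsilon)$ and to two when $n\gg\log(1/\epsilon)$.

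## 1. Introduction

A learned model inside a feedback loop has to be cheap to refit and easy to optimize over. A model that is linear in $D$ features and affine in the input meets both needs. Fitting it costs $O(D^2)$ operations per sample, and certificate-based controller synthesis remains a quadratic program. The feature dimension is therefore a main cost of the method.

Kazemian et al. (2024) build two such models from random Fourier features (Rahimi and Recht, 2007). One approximates the ADP kernel of Castañeda et al. (2021), and the other approximates a new AD kernel. Control-affine Fourier features have since been used for safe reinforcement learning (Zhou et al., 2026). Their guarantees have the Monte Carlo dependence $\epsilon^{-2}$ on the accuracy, as do the general bounds for scalar and operator-valued Fourier features (Sutherland and Schneider, 2015; Brault et al., 2016). For a scalar kernel on a large domain, this dependence is unavoidable by the rank bound of Alon (2009); see Mahabadi et al. (2026). For the ADP kernel with inputs in a Euclidean ball, the block Welch bound (see Calderbank et al., 2015) forces order $\epsilon^{-2}$ features *per input*.

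Physical actuators, however, usually saturate one at a time, so the input set is a box. We show that the shape of the input set changes the exponent (Section 3). For Gaussian state kernels on large domains, with $n$ fixed and $m$ large, the optimal dimensions are as follows.

| Input set | Optimal dimension |
|---|---|
| $\ell_p$ ball, $2\le p\le4$ | $\Theta(m\epsilon^{-2})$ |
| $\ell_p$ ball, $4\le p<\infty$ | $\Theta(m\epsilon^{-p/(p-2)})$ |
| box | $\Theta(m\epsilon^{-1})$ |

Our full result covers every $m\ge2$ and tracks the size of the domain. The lower bound holds for all affine bases, including deterministic and data-dependent ones. For $p\ge4$, the upper bound is attained by an ADP basis with hashed, rather than Fourier, state features.

The construction draws on feature hashing (Weinberger et al., 2009) and code-based sparse embeddings (Kane and Nelson, 2014). Its closest antecedent is the design-based approximation of mixed-norm balls by Malykhin and Ryutin (2025). Read in our setting, their construction gives error $O(m/D)$ on the box for $N$ mutually orthogonal states, provided $m\ge N$ and $D\approx mN^{1-1/d}$ for a fixed integer $d\ge2$. Their lower bounds concern other parameter ranges. We treat a continuum of states, reach this rate once $m\ge\epsilon^{-1}\log N$, and prove matching lower bounds.

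Section 4 examines the box as a case study. We show that both Fourier bases remain at the Monte Carlo rate, and that refitting the weights cannot improve on order $m/\epsilon$. We also show that when $n\gg\log(1/\epsilon)$, no affine basis improves on the Monte Carlo exponent.

## 2. Problem Setting and Preliminaries

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. States lie in $\mathcal X=[-R,R]^n$ and inputs lie in

$$\mathcal U_p=\{u\in\mathbb R^m:\|u\|_p\le m^{1/p}\},\qquad 2\le p\le\infty .$$

These sets shrink as $p$ grows, but all have Euclidean radius $\sqrt m$. We write $M=m+1$ and $y=[u^\top\ 1]^\top$.

**Definition 1 (Affine approximation problem).** An *affine basis* of dimension $D$ is a map $\phi(x,u)=\Phi(x)y$, where $\Phi:\mathcal X\to\mathbb R^{D\times M}$ is arbitrary. Its error for a kernel $K$ is

$$\operatorname{err}_p(\phi)=\frac1M\sup_{x,x'\in\mathcal X,\ u,u'\in\mathcal U_p}\big|\phi(x,u)^\top\phi(x',u')-K((x,u),(x',u'))\big| .$$

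Let $D_p(\epsilon)$ be the least dimension of an affine basis with $\operatorname{err}_p(\phi)\le\epsilon$.

**Example 1.** If the actuators share a budget on total squared effort, the input set is $\mathcal U_2$.

**Example 2.** If each actuator has its own torque limit, the input set is $\mathcal U_\infty=[-1,1]^m$ after rescaling.

On a fixed domain, Taylor features approximate the Gaussian kernel faster than any power of $D$ (Cotter et al., 2011). We study the other regime, in which the domain spans many length scales.

**Assumption 1 (Large domain).** We have $m\ge2$, $0<\epsilon\le10^{-3}$, and

$$N:=\lfloor R/\Delta\rfloor^n\ge\epsilon^{-3},\qquad\text{where }\Delta:=1+\sqrt{\log(1/\epsilon)}.$$

### 2.1 Control-Affine Kernels and Fourier Bases

As in the experiments of Kazemian et al. (2024), all individual kernels equal $k(x,x')=e^{-\|x-x'\|_2^2}$. Put $k(x)=k(x,0)$ and $k_0(x,x')=k(x,x')-k(x)k(x')$. The ADP and AD kernels are

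$$k_c=k(x,x')\,y^\top y',\qquad k_d=k_0(x,x')\,y^\top y'+k(x)k(x')(\mathbf 1^\top y)(\mathbf 1^\top y').$$

All our bounds on $D_p(\epsilon)$ hold for both $K=k_c$ and $K=k_d$. The normalization $M$ in Definition 1 is the maximum of $k_c$. The last term of $k_d$ can be larger, but one feature reproduces it exactly.

Given state features $\psi_1,\dots,\psi_M$, the *ADP basis* stacks the vectors $y_i\psi_i(x)$ and the *AD basis* sums them. In the Fourier versions, ADP-RF and AD-RF,

$$\psi_i(x)=h^{-1/2}\big(\sin\vartheta_{il}^\top x,\ \cos\vartheta_{il}^\top x\big)_{l=1}^h,\qquad \vartheta_{il}\overset{\text{i.i.d.}}{\sim}\mathcal N(0,2I).$$

Their total dimensions are $D=2hM$ and $D=2h$. They are unbiased for $k_c$ and $k_d$, respectively.

### 2.2 Three Classical Inequalities

For a real matrix $E$, let $\|E\|_{(p)}=\max\{v^\top Ew:\|v\|_p,\|w\|_p\le1\}$. Let $\|E\|_{S_s}$ be the $\ell_s$ norm of its singular values, and let $E_i$ be its $i$th row.

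**Lemma 2 (Grothendieck; see Pisier, 2012).**

1. For vectors $\alpha_i,\beta_l$ of norm at most one in a Hilbert space, $\sum_{i,l}E_{il}\langle\alpha_i,\beta_l\rangle\le2\|E\|_{(\infty)}$.
2. There are probability vectors $\pi,\pi'$ such that $|v^\top Ew|\le2\|E\|_{(\infty)}(\sum_i\pi_iv_i^2)^{1/2}(\sum_i\pi'_iw_i^2)^{1/2}$ for all $v,w$.

Taking the normalized rows and the coordinate vectors in part 1 gives

$$\sum_i\|E_i\|_2\le2\|E\|_{(\infty)}.\tag{1}$$

**Lemma 3 (Alon, 2009).** Let $N^{-1/2}\le\alpha<1/4$. A real $N\times N$ matrix with diagonal entries at least $1/2$ and other entries of magnitude at most $\alpha$ has rank at least $c\log N/(\alpha^2\log(1/\alpha))$.

**Lemma 4 (Hypercontractivity; see O'Donnell, 2014, Chapter 9).** If $f$ is a polynomial of degree at most $j$ in independent uniform signs and $q\ge2$, then $\|f\|_{L_q}\le(q-1)^{j/2}\|f\|_{L_2}$.

Lemma 4 extends to polynomials with values in a Euclidean space, by the triangle inequality in $L_{q/2}$ applied to the sum of squared coordinates.

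## 3. Feature Dimension for Control-Affine Modelling

We first construct a basis and then show that it is nearly optimal. For $4\le p\le\infty$, define

$$s=\frac p{p-2}\in[1,2],\qquad F_p(t)=\frac m{\epsilon^s}+\frac{m^{4/p}\,t^{1-4/p}}{\epsilon^2}+\frac t{\epsilon^2},$$

with $s=1$ when $p=\infty$. Note that $1/s+2/p=1$. Complete proofs are in Appendix A.

### 3.1 Hashed Basis Functions

We start from an expansion of the state kernel whose $\ell_1$ norm does not depend on the domain or the accuracy.

**Lemma 5 (Summable expansion).** Under Assumption 1, there is a map $\zeta:\mathcal X\to\mathbb R^J$ with $\log J\le Cn^2\log N$ such that, for all $x,x'\in\mathcal X$,

$$|\zeta(x)^\top\zeta(x')-k(x,x')|\le\epsilon/8,\qquad\|\zeta(x)\|_1\le L:=C_0^n .$$

Here $C_0\ge1$ is an absolute constant.

**Definition 6 (Hashed ADP basis).** Fix positive integers $B$ and $r$. For each $i\in[M]$ and $j\in[J]$, independently draw a uniform bucket $b_{ij}\in[B]$ and a uniform sign vector $\sigma_{ij}\in\{\pm r^{-1/2}\}^r$. The hashed basis for $k_c$ is the ADP basis of

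$$\psi_i(x)=\sum_{j=1}^J\zeta_j(x)\,e_{b_{ij}}\otimes\sigma_{ij}\in\mathbb R^{Br}.$$

For $k_d$, replace $\zeta(x)$ by $\zeta(x)-k(x)\zeta(0)$ and append the single feature $k(x)\mathbf 1^\top y$.

**Theorem 7 (Hashed approximation).** Suppose Assumption 1 holds and $4\le p\le\infty$. For suitable $B$ and $r$, the hashed basis has dimension at most $C^nF_p(\log N)$ and satisfies $\operatorname{err}_p(\phi)\le\epsilon$ with probability at least $1-1/N$.

Fourier features make a small error in every input channel. Hashing makes a larger error in a few channels, since two expansion terms collide in only about a fraction $1/B$ of them. An input in a Euclidean ball can put all its energy into those channels, but an input in a box cannot. For $r=1$, Hölder's inequality gives an error of about $B^{-1/s}$. This beats the Monte Carlo error $B^{-1/2}$ exactly when $p>4$.

### 3.2 Representation Limits

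Our main theorem shows that all three terms of $F_p$ are needed.

**Theorem 8 (Optimal dimension).** Under Assumption 1, for $4\le p\le\infty$,

$$c\,F_p\!\left(\frac{\log N}{\log(1/\epsilon)}\right)\le D_p(\epsilon)\le C^nF_p(\log N).$$

In particular, if $m\ge\epsilon^{-s}\log N$, then $c\,m\epsilon^{-s}\le D_p(\epsilon)\le C^nm\epsilon^{-s}$. For $2\le p<4$, both statements hold with $F_4$ in place of $F_p$ and with $s=2$.

For the lower bound, we associate a subspace of feature space with each of $N$ separated states. Grothendieck's inequality converts accuracy on $\mathcal U_p$ into a Schatten norm bound on the overlaps of these subspaces. We then use the following packing bound.

**Lemma 9 (Schatten packing bound).** Let $1\le s\le2$. Let $V_1,\dots,V_N\in\mathbb R^{D\times d}$ have orthonormal columns, with $\|V_a^\top V_b\|_{S_s}\le\eta d^{1/s}$ for $a\ne b$. If $t\in[d]$ and $N\ge2(eD/d)^t$, then

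$$D\ge\max\left\{\frac d{2\eta^s},\ \frac{d^{2-2/s}\,t^{2/s-1}}{2e^3\eta^2}\right\}.$$

The proof follows the trace argument of Welch (1974), whose higher-order form uses symmetric tensor powers (see Datta et al., 2012). We use exterior powers instead, which vanish on overlaps of rank less than $t$.

## 4. Case Study: Saturated Actuators

We now specialize to Example 2. Here the upper bound of Theorem 8 is $C^n(m/\epsilon+\epsilon^{-2}\log N)$.

**Fourier bases.** Neither Fourier basis reaches this rate when $n$ is fixed and the inputs are numerous.

**Proposition 10 (Fourier error).** Under Assumption 1, let $\phi$ be ADP-RF with target $k_c$, or AD-RF with target $k_d$, and let $D$ be its total dimension. With probability at least $1-C/m$,

$$\operatorname{err}_\infty(\phi)\ge c\sqrt{m/D}.$$

For fixed $n$ and $m\ge\epsilon^{-1}\log N$, both bases therefore exceed the optimal dimension by a factor $\Omega(1/\epsilon)$.

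**State dimension.** The factor $C^n$ cancels this gain when $n$ is large. The next theorem shows that every affine basis suffers such a loss.

**Theorem 11 (Dependence on the state dimension).** For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, under Assumption 1,

$$D_\infty(\epsilon)\ge c_\gamma\,m\,\min\left\{\frac{e^{c_\gamma n}}\epsilon,\ \frac1{\epsilon^{2-\gamma}}\right\}.$$

Conversely, if $m$ is also sufficiently large in terms of $n,R,\epsilon$, then

$$D_\infty(\epsilon)\le C\,m\,\min\left\{\frac{C^n}\epsilon,\ \frac1{\epsilon^2}\right\}.$$

For $k_c$, ADP-RF attains the second term of this minimum.

With many inputs, the cost per input is thus $\epsilon^{-1-o(1)}$ if $n=o(\log(1/\epsilon))$. It is $\epsilon^{-2+o(1)}$ if $n/\log(1/\epsilon)\to\infty$, and in that regime ADP-RF has the optimal exponent. The proof places a discrete cube near each separated state. On these cubes, hypercontractivity limits the benefit of making errors rare but large.

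**Certificate function control.** Consider a controller that enforces $\hat h(x,u)+\alpha(x)\le0$ over $u\in\mathcal U_\infty$. Here $\alpha$ is the known comparison term, and $\hat h=\sum_t\beta_tK(\cdot,(x_t,u_t))$ is a kernel model of the certificate's time derivative, with data in $\mathcal X\times\mathcal U_\infty$.

If $\operatorname{err}_\infty(\phi)\le\epsilon$, then $w=\sum_t\beta_t\phi(x_t,u_t)$ satisfies $|w^\top\phi-\hat h|\le\epsilon M\|\beta\|_1$. Hence the affine constraint

$$w^\top\phi(x,u)+\epsilon M\|\beta\|_1+\alpha(x)\le0$$

implies the constraint of the kernel model. One might hope that a better choice of $w$ achieves the same uniform margin with fewer features. Order $m/\epsilon$ features are still needed, even for models built from one data point.

**Proposition 12 (Refitted weights).** Under Assumption 1, let $K\in\{k_c,k_d\}$ and let $\phi$ be an affine basis of dimension $D$. Suppose that for every $(x',u')\in\mathcal X\times\mathcal U_\infty$, some $w$ satisfies $|w^\top\phi-K(\cdot,(x',u'))|\le\epsilon M$ on $\mathcal X\times\mathcal U_\infty$. Then $D\ge cm/\epsilon$.

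## 5. Conclusion

For Gaussian control-affine kernels on large domains, the best feature dimension depends on the shape of the input set and on the state dimension. With many inputs and fixed $n$, the Monte Carlo exponent can be improved exactly when $p>4$, and it is halved for a box. The improvement in the exponent disappears when $n\gg\log(1/\epsilon)$.

Several questions remain. When $m$ is small, our bounds differ by a factor of up to $\log(1/\epsilon)$ even for fixed $n$. The same gap separates Lemma 3 from random constructions. We also do not determine the exponent when $n$ is a fixed multiple of $\log(1/\epsilon)$. Finally, our constants are not optimized and we have run no experiments, so we claim no gain for small systems such as the double pendulum.

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 5

First let $n=1$. The functions $g_x(t)=(4/\pi)^{1/4}e^{-2(t-x)^2}$ satisfy $\langle g_x,g_{x'}\rangle_{L_2}=k(x,x')$. Expand $g_x$ in the orthonormal basis of $L_2(\mathbb R)$ which consists, on each interval $[j,j+1)$, of the constant function ($l=0$) and the functions $\sqrt2\cos(\pi l(t-j))$ for $l\ge1$.

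On this interval, $g_x$ and its first two derivatives are bounded by $Ce^{-|j-x|}$. For $l\ge1$, integrate by parts twice. The first boundary term vanishes because the sine vanishes at both endpoints. Hence all coefficients satisfy

$$|\zeta_{j,l}(x)|\le Ce^{-|j-x|}(1+l)^{-2}.$$

Their $\ell_1$ norm is at most an absolute constant $C_0\ge1$, and their $\ell_2$ norm is one. Keep those with $|j|\le R+Q$ and $l\le Q$. The discarded coefficients have $\ell_1$ norm at most $C/Q$, so inner products change by at most $C/Q$.

For general $n$, take the tensor product over coordinates. Its $\ell_1$ norm is at most $C_0^n$. All exact and truncated one-dimensional inner products have magnitude at most one, so the total error is at most $Cn/Q$.

Choosing $Q=\lceil8Cn/\epsilon\rceil$ gives error at most $\epsilon/8$ and $\log J\le Cn\log(nR/\epsilon)$. Since $R\le2\Delta N^{1/n}$ and $\Delta\le1/\epsilon\le N$, we have $\log J\le Cn^2\log N$. ∎

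### A.2 Proof of Theorem 7

Set

$$\eta=\frac\epsilon{8L^2},\qquad\ell=\log(NJ^2),\qquad\tau=\max\{\ell,\eta^sM\},\qquad\tau_0=\min\{\tau,M\},$$

and choose

$$B=\lceil M/\tau\rceil,\qquad r=\lceil18r_0\rceil,\qquad r_0=\tau\,\tau_0^{2/s-1}M^{-2/s}\eta^{-2}.$$

**1. Collisions.** For $j\ne l$, let $g^{jl}\in\mathbb R^M$ have entries $\mathbf 1[b_{ij}=b_{il}]\,\sigma_{ij}^\top\sigma_{il}$. Let $T$ count the channels with $b_{ij}=b_{il}$, and let $Y=r\|g^{jl}\|_2^2$.

The variable $X=\sqrt r\,\sigma_{ij}^\top\sigma_{il}$ is a normalized sum of independent signs. With $Z$ an independent standard Gaussian,

$$\mathbb Ee^{X^2/4}=\mathbb Ee^{XZ/\sqrt2}\le\mathbb Ee^{Z^2/4}=\sqrt2 .$$

The channels are independent and $M/B\le\tau$, so

$$\mathbb Ee^T=\Big(1+\frac{e-1}B\Big)^M\le e^{2\tau},\qquad\mathbb Ee^{Y/4}\le\Big(1+\frac{\sqrt2-1}B\Big)^M\le e^{\tau/2}.$$

By Markov's inequality, each of the events $T>3\tau$ and $Y>6\tau$ has probability at most $e^{-\tau}$. With probability at least $1-J^2e^{-\ell}=1-1/N$, neither occurs for any pair. In that case $T\le3\tau_0$, and Hölder's inequality gives

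$$\|g^{jl}\|_s^2\le(3\tau_0)^{2/s-1}\frac{6\tau}r\le\eta^2M^{2/s}\qquad(j\ne l).\tag{2}$$

**2. Kernel error.** Let $\tilde\zeta=\zeta$ for $k_c$, and let $\tilde\zeta(x)=\zeta(x)-k(x)\zeta(0)$ for $k_d$. Then $\|\tilde\zeta(x)\|_1\le2L$. Also, $\tilde\zeta(x)^\top\tilde\zeta(x')$ is within $\epsilon/2$ of $k$ or $k_0$, respectively.

Apart from the appended feature, which is exact, the feature inner product equals

$$\tilde\zeta(x)^\top\tilde\zeta(x')\,y^\top y'+\sum_{j\ne l}\tilde\zeta_j(x)\tilde\zeta_l(x')\sum_ig^{jl}_iy_iy'_i .$$

Since $|y^\top y'|\le M$, the first term is within $\epsilon M/2$ of its target. Since $\|y\|_p,\|y'\|_p\le M^{1/p}$, Hölder's inequality and (2) bound each inner sum by $\eta M^{1/s+2/p}=\eta M$. The second term therefore has magnitude at most $4L^2\eta M=\epsilon M/2$.

**3. Dimension.** The definition of $\tau$ gives $r_0\ge1$, so $r\le19r_0$. If $\tau\le M$, then $B\le2M/\tau$ and

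$$MBr\le38M^{2-2/s}\tau^{2/s-1}\eta^{-2}=38\max\{M\eta^{-s},\ M^{4/p}\ell^{1-4/p}\eta^{-2}\}.$$

If $\tau>M$, then $\tau=\ell$, $B=1$ and $MBr\le19\ell\eta^{-2}$. Substituting $\eta=\epsilon/(8C_0^{2n})$ and $\ell\le Cn^2\log N$ proves the theorem. ∎

### A.3 Proof of Lemma 9

Let $P_a$ be the orthogonal projection of $\bigwedge^t\mathbb R^D$ onto the $t$th exterior power of the range of $V_a$. Then $\operatorname{tr}P_a=\binom dt$. If $\lambda_1,\dots,\lambda_d\in[0,1]$ are the singular values of $V_a^\top V_b$, then

$$\operatorname{tr}(P_aP_b)=\Big\|{\textstyle\bigwedge^t}(V_a^\top V_b)\Big\|_{S_2}^2=\sum_{|S|=t}\prod_{i\in S}\lambda_i^2 .$$

Cauchy–Schwarz, applied to the eigenvalues of $\sum_aP_a$, gives

$$N^2\binom dt^2\Big/\binom Dt\le N\binom dt+N^2\max_{a\ne b}\operatorname{tr}(P_aP_b).$$

The hypothesis implies $N\ge2\binom Dt/\binom dt$. Therefore

$$\max_{a\ne b}\operatorname{tr}(P_aP_b)\ge\frac12\binom dt^2\Big/\binom Dt\ge\frac12\Big(\frac{d^2}{etD}\Big)^t.\tag{3}$$

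On the other hand, since $s\le2$, every pair $a\neq b$ satisfies

$$\sum_{|S|=t}\prod_{i\in S}\lambda_i^2\le\Big(\sum_{|S|=t}\prod_{i\in S}\lambda_i^s\Big)^{2/s}\le\Big(\frac{(\eta^sd)^t}{t!}\Big)^{2/s}\le\Big(e^2\eta^2(d/t)^{2/s}\Big)^t.$$

Comparing with (3) and taking $t$th roots gives the second bound.

Since $D\ge d$, the hypothesis also holds for $t=1$. The first inequality in (3) then yields a pair with $d^2/(2D)\le\sum_i\lambda_i^2\le\sum_i\lambda_i^s\le\eta^sd$. This is the first bound. ∎

### A.4 Proof of Theorem 8

We begin with a reduction that is also used in later proofs. Let $x_1,\dots,x_N$ enumerate $\{\Delta,2\Delta,\dots,\lfloor R/\Delta\rfloor\Delta\}^n$, and call $x_a-[0,1]^n\subset\mathcal X$ the $a$th *cell*. Each cell is at distance at least $\sqrt{\log(1/\epsilon)}$ from the other cells and from the origin.

On the union of the cells, let $\kappa(x,x')=k(x,x')$ if $x$ and $x'$ share a cell, and let $\kappa(x,x')=0$ otherwise. Both $k$ and $k_0$ are within $\epsilon$ of $\kappa$ there. Put $\mu=\lfloor m/2\rfloor$.

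**Lemma 13.** If $\phi$ has dimension $D$ and $\operatorname{err}_p(\phi)\le\epsilon$, there are matrices $\Psi(x)\in\mathbb R^{D\times\mu}$ such that, for all $x,x'$ in the cells,

$$E(x,x'):=\Psi(x)^\top\Psi(x')-\kappa(x,x')I\quad\text{satisfies}\quad\|E(x,x')\|_{(p)}\le3\epsilon\mu^{1/s}.$$

*Proof.* The kernel error is affine in each of $u$ and $u'$. Its bilinear part is a signed average of its values at $(\pm u,\pm u')$, so it is also bounded by $\epsilon M$.

For $\|v\|_p\le\mu^{1/p}$, let $u(v)=(v,-v)$, padded with a zero if $m$ is odd. Then $u(v)\in\mathcal U_p$ and $\mathbf 1^\top u(v)=0$. At such inputs the bilinear parts of $k_c$ and $k_d$ are $2k\,v^\top v'$ and $2k_0\,v^\top v'$.

Define $\Psi(x)v=(\phi(x,u(v))-\phi(x,0))/\sqrt2$. Then

$$|v^\top E(x,x')v'|\le\epsilon M/2+\epsilon|v^\top v'|\le3\epsilon\mu .$$

Rescaling $v$ and $v'$ to the unit $\ell_p$ ball finishes the proof. ∎

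**Lemma 14.** Every real square matrix satisfies $\|E\|_{S_s}\le2\|E\|_{(p)}$.

*Proof.* The exponent dual to $s$ is $p/2$. Choose $W$ with $\|W\|_{S_{p/2}}=1$ and $\langle E,W\rangle=\|E\|_{S_s}$, and let $W=U\Sigma V^\top$ be its singular value decomposition. Then $W_{il}=\langle\alpha_i,\beta_l\rangle$, where $\alpha_i=\Sigma^{1/2}U^\top e_i$ and $\beta_l=\Sigma^{1/2}V^\top e_l$.

We have $\|\alpha_i\|^2=\sum_jU_{ij}^2\Sigma_{jj}$, and the matrix $(U_{ij}^2)$ is doubly stochastic. Hence $(\|\alpha_i\|)_i$ has $\ell_p$ norm at most one, and likewise so does $(\|\beta_l\|)_l$. It follows that the matrix with entries $\|\alpha_i\|E_{il}\|\beta_l\|$ has $(\infty)$-norm at most $\|E\|_{(p)}$. Apply part 1 of Lemma 2 to this matrix and the normalized vectors. ∎

**Lower bound for $p\ge4$.** Let $\Psi_a=\Psi(x_a)$ and $t_*=\log N/\log(1/\epsilon)\ge3$. By Lemma 13, the Gram matrix of the vectors $\Psi_a\mathbf 1/\sqrt\mu$ is entrywise within $3\epsilon$ of the identity. Lemma 3 gives

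$$D\ge c\,t_*\epsilon^{-2}.\tag{4}$$

Lemmas 13 and 14 give $\|\Psi_a^\top\Psi_b-\delta_{ab}I\|_{S_s}\le6\epsilon\mu^{1/s}$. Thus at most $(12\epsilon)^s\mu\le\mu/2$ eigenvalues of $\Psi_a^\top\Psi_a$ lie below $1/2$.

Let $d=\lceil\mu/2\rceil\ge m/6$. Rescaling the top $d$ eigenvectors yields $T_a\in\mathbb R^{\mu\times d}$ such that $\|T_a\|_{\rm op}\le\sqrt2$ and $V_a=\Psi_aT_a$ has orthonormal columns. For $a\ne b$,

$$\|V_a^\top V_b\|_{S_s}\le12\epsilon\mu^{1/s}\le24\epsilon d^{1/s}.$$

Set $t=\min\{d,\lfloor t_*/3\rfloor\}$. We claim that

$$D\ge c\max\{d\epsilon^{-s},\ d^{4/p}t^{1-4/p}\epsilon^{-2}\}.\tag{5}$$

This is immediate if $D\ge d\epsilon^{-2}$. Otherwise $2(eD/d)^t\le\epsilon^{-3t}\le N$, and (5) follows from Lemma 9.

If $t=\lfloor t_*/3\rfloor$, then (4) and (5) give all three terms of $F_p(t_*)$. Otherwise $m\le6d\le2t_*$. The middle term is then at most twice the last, so (4) covers it.

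**Remaining cases.** The upper bound for $p\ge4$ is Theorem 7. For $2\le p<4$, the lower bound follows from $\mathcal U_4\subset\mathcal U_p$.

The upper bound for $p<4$ is a standard Gaussian sketch. Take $\eta$ and $\tilde\zeta$ from Appendix A.2, and let $G_1,\dots,G_J\in\mathbb R^{D\times M}$ have independent $\mathcal N(0,1/D)$ entries. For $j\neq l$, the singular values of $[G_j\ G_l]$ lie within $(\sqrt{2M}+z)/\sqrt D$ of one with probability at least $1-2e^{-z^2/2}$ (Vershynin, 2012, Corollary 5.35).

By a union bound, for $D=\lceil C(M+\log J)\eta^{-2}\rceil$ some realization satisfies $\|G_j^\top G_l-\delta_{jl}I\|_{\rm op}\le\eta$ for all $j,l$. The basis $\sum_j\tilde\zeta_j(x)G_jy$, with the extra feature in the case of $k_d$, has error at most $\epsilon/2+4L^2\eta=\epsilon$.

Finally, if $t\le m\epsilon^s$, then each term of $F_p(t)$ is at most $m\epsilon^{-s}$. This gives the statement for large $m$. ∎

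### A.5 Proof of Proposition 10

Fix $x,x'$ in different cells, and let $E\in\mathbb R^{m\times m}$ be the bilinear part of the kernel error there. As in Lemma 13, $\|E\|_{(\infty)}\le M\operatorname{err}_\infty(\phi)$.

For ADP-RF, the matrix $E$ is diagonal. Each of its diagonal entries, and every entry in the case of AD-RF, is an average of $h$ independent copies of $\cos Z-\mathbb E\cos Z$ for a centered Gaussian $Z$. The mean $\rho=\mathbb E\cos Z$ is either $k(x,x')$ or $k(x)k(x')$, so $\rho\le\epsilon$. Hence

$$\operatorname{Var}(\cos Z)=(1-\rho^2)^2/2\ge1/4 .$$

Such an entry has second moment between $1/(4h)$ and $1/h$, and fourth moment at most $C/h^2$. By Hölder's inequality, its expected magnitude is at least $c/\sqrt h$.

For ADP-RF, $\|E\|_{(\infty)}=\sum_i|E_{ii}|$. This sum has mean at least $cm/\sqrt h$ and variance at most $m/h$.

For AD-RF, (1) gives $\|E\|_{(\infty)}\ge(2\sqrt m)^{-1}\sum_{i,l}|E_{il}|$. Entries with disjoint index sets are independent. The double sum therefore has mean at least $cm^2/\sqrt h$ and variance at most $4m^3/h$.

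In both cases, Chebyshev's inequality shows that the sum exceeds half its mean with probability at least $1-C/m$. Substituting $D=2hM$ or $D=2h$ proves the claim. ∎

### A.6 Proof of Theorem 11

Take $\Psi$ and $E$ from Lemma 13 with $p=\infty$.

**1. Bounding the features.** Apply part 2 of Lemma 2 to $E(x,x)$. Let $P(x)$ be the coordinate projection that removes the indices with $\max\{\pi_i,\pi'_i\}>1/(3\epsilon\mu)$. It removes at most $6\epsilon\mu$ indices, and $\|P(x)E(x,x)P(x)\|_{\rm op}\le2$. Hence $\tilde\Psi(x)=\Psi(x)P(x)$ has squared operator norm at most $3$.

The new error is

$$\tilde E(x,x')=\tilde\Psi(x)^\top\tilde\Psi(x')-\kappa I=P(x)E(x,x')P(x')+\kappa\,(P(x)P(x')-I).$$

The first expression gives $\|\tilde E\|_{\rm op}\le4$, and the second gives $\|\tilde E\|_{(\infty)}\le15\epsilon\mu$. Fix $q\ge2$ and let $q'=q/(q-1)\le2$. By (1),

$$\sum_i\|\tilde E_i(x,x')\|_2^{q'}\le4\sum_i\|\tilde E_i(x,x')\|_2\le120\epsilon\mu.\tag{6}$$

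**2. Placing cubes in the cells.** Let $A\ge4$ and $j\ge0$ be integers with $\nu=Aj\le n$. Put $\theta=1/A$, and choose $\rho\in(0,1)$ with $e^{-\rho^2}=1-2\theta$. For $\sigma\in\{\pm1\}^\nu$, the point

$$x_{a,\sigma}=x_a-\rho\big((\mathbf 1+\sigma)/2,\ 0,\dots,0\big)$$

lies in cell $a$. Writing $\chi_S(\sigma)=\prod_{l\in S}\sigma_l$, we have

$$\kappa(x_{a,\sigma},x_{b,\sigma'})=\delta_{ab}\prod_{l=1}^\nu(1-\theta+\theta\sigma_l\sigma'_l)=\delta_{ab}\sum_S\theta^{|S|}(1-\theta)^{\nu-|S|}\chi_S(\sigma)\chi_S(\sigma').$$

There are $H=H_j=\binom{Aj}j\ge A^j$ sets of size $j$. Their common coefficient $\lambda=\theta^j(1-\theta)^{\nu-j}$ satisfies

$$\lambda H\ge(1-1/A)^{(A-1)j}\ge e^{-j}.$$

From now on, $S$ and $T$ range over sets of size $j$, and $\sigma,\sigma'$ are independent and uniform.

**3. Testing against a projection.** Let $1\le N_0\le N$, and suppose that $D<N_0H\mu/2$. Let $G$ be the $D\times N_0H\mu$ matrix with blocks $\mathbb E[\chi_S(\sigma)\tilde\Psi(x_{a,\sigma})]$ for $a\in[N_0]$. Let $Q$ be the orthogonal projection onto $\ker G$, so that $\operatorname{tr}Q>N_0H\mu/2$. Define the $\mu\times\mu$ random matrices

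$$E^{ab}=\tilde E(x_{a,\sigma},x_{b,\sigma'}),\qquad W^{ab}=\sum_{S,T}\chi_S(\sigma)\chi_T(\sigma')\,Q_{(a,S),(b,T)} .$$

The matrix with blocks $\mathbb E[\chi_S(\sigma)\chi_T(\sigma')E^{ab}]$ is $G^\top G-\lambda I$. Therefore

$$-\sum_{a,b}\mathbb E\langle E^{ab},W^{ab}\rangle=\langle\lambda I-G^\top G,Q\rangle=\lambda\operatorname{tr}Q>\tfrac12e^{-j}N_0\mu.\tag{7}$$

Let $w_{abi}^2=\mathbb E\|W^{ab}_i\|_2^2$. By Parseval's identity, $\sum_bw_{abi}^2$ is the sum over $S$ of the squared norms of the rows $(a,S,i)$ of $Q$. It is therefore at most $H$. Each $W_i^{ab}$ has degree at most $2j$, so Lemma 4 gives

$$\sum_{a,b,i}\mathbb E\|W_i^{ab}\|_2^q\le q^{jq}\sum_{a,i}\Big(\sum_bw_{abi}^2\Big)^{q/2}\le q^{jq}H^{q/2}N_0\mu.\tag{8}$$

By Hölder's inequality, (6) and (8), the left side of (7) is at most

$$(120\epsilon\mu N_0^2)^{1/q'}\,q^j\sqrt H\,(N_0\mu)^{1/q}=N_0\mu\,(120\epsilon N_0)^{1/q'}q^j\sqrt H .$$

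We have shown that

$$D<N_0H\mu/2\quad\Longrightarrow\quad120\,\epsilon N_0\big(2(eq)^j\sqrt H\big)^{q'}>1.\tag{9}$$

**4. Choosing the parameters.** Let $\beta=1/(2-\gamma)\in(1/2,1)$. Choose $q\ge2$ with $q'/2<\beta$, and then choose $A\ge4$ with $(eq)^{q'}\le A^{\beta-q'/2}$. Both depend only on $\gamma$. Since $H_j\ge A^j$,

$$\big(2(eq)^j\sqrt{H_j}\big)^{q'}\le4H_j^\beta .$$

Let $j$ be the largest integer with $Aj\le n$ and $480\epsilon H_j^\beta\le1$. It exists because $j=0$ qualifies. Set $N_0=\lfloor1/(480\epsilon H_j^\beta)\rfloor$, which lies between $1$ and $N$. The conclusion of (9) then fails, so

$$D\ge\frac{N_0H_j\mu}2\ge\frac{\mu H_j^{1-\beta}}{1920\,\epsilon}.\tag{10}$$

By maximality of $j$, one of two cases holds.

- If $A(j+1)>n$, then $H_j\ge A^{n/A-1}$. In this case (10) gives $D\ge c_\gamma me^{c_\gamma n}/\epsilon$.
- Otherwise $H_{j+1}>(480\epsilon)^{-1/\beta}$. We have $H_{j+1}=A\binom{Aj+A-1}j\le A2^AH_j$, because $\binom{l+1}j\le2\binom lj$ for $l\ge2j$. Since $(1-\beta)/\beta=1-\gamma$, (10) gives $D\ge c_\gamma m\epsilon^{-(2-\gamma)}$.

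This proves the lower bound.

**5. Upper bound.** The term $C^nm/\epsilon$ comes from Theorem 8. For the other term, use ADP-RF with $h=\lceil64\epsilon^{-2}\rceil$. The channel errors

$$\xi_i(x,x')=\psi_i(x)^\top\psi_i(x')-k(x,x')$$

are i.i.d., uniformly bounded, continuous functions on the compact set $\mathcal X^2$. They satisfy $\mathbb E|\xi_i|\le h^{-1/2}\le\epsilon/8$ pointwise.

Averages of such functions converge uniformly to their mean, almost surely (Jennrich, 1969). Hence $\sup M^{-1}\sum_i|\xi_i|\le\epsilon/4$ with probability tending to one as $m\to\infty$. This supremum bounds $\operatorname{err}_\infty$ for $k_c$.

For $k_d$, replace $\psi_i(x)$ by $\psi_i(x)-k(x)\psi_i(0)$ and append $k(x)\mathbf 1^\top y$. The error bound grows by at most a factor of four. ∎

### A.7 Proof of Proposition 12

Define $u(v)$ and $\Psi$ as in Lemma 13, and let $\Psi_a=\Psi(x_a)$. Fix $b\in[N]$ and $v'\in[-1,1]^\mu$. Let $w_\pm$ be the weights given by the hypothesis at $(x_b,\pm u(v'))$, and put $w=(w_+-w_-)/(2\sqrt2)$. The signed averaging in Lemma 13 gives $|v^\top(\Psi_a^\top w-\delta_{ab}v')|\le3\epsilon\mu$ for all $v\in[-1,1]^\mu$. Equivalently,

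$$\|\Psi_a^\top w-\delta_{ab}v'\|_1\le3\epsilon\mu\qquad\text{for all }a.\tag{11}$$

We now use the classical extreme point argument for widths of cubes (Pietsch, 1974). Let $N_0=\lfloor1/(7\epsilon)\rfloor\le N$, and suppose that $D\le N_0\mu/2$. Take a vertex $z=(z_1,\dots,z_{N_0})$ of the polytope

$$\Big\{z\in[-1,1]^{N_0\mu}:\ \sum_a\Psi_az_a=0\Big\}.$$

There are only $D$ equality constraints, so at least $N_0\mu-D\ge N_0\mu/2$ coordinates of $z$ equal $\pm1$. Hence $\|z_b\|_1\ge\mu/2$ for some $b$. Apply (11) with this $b$ and with $v'=\operatorname{sign}(z_b)$. Then

$$\frac\mu2\le z_b^\top v'=\sum_{a\le N_0}z_a^\top(\delta_{ab}v'-\Psi_a^\top w)\le3\epsilon\mu N_0\le\frac{3\mu}7,$$

a contradiction. Thus $D>N_0\mu/2\ge cm/\epsilon$. ∎
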